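# The Round Complexity of Condorcet Winner Identification in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saad, Thuot and Verzelen (2026) identify a Condorcet winner among $K$ arms by finding, for every other arm, an opponent that beats it. Their high-probability budget charges $\log(1/\delta)$ only to the *largest* of these search costs. We determine how much of this guarantee survives when duels are issued in $B$ rounds. The maximum of the search costs must then be replaced by their $\ell_{\lceil B/2\rceil}$ norm. This lower bound holds, with a universal constant, on the permutation class of every gap matrix without ties. It is minimax optimal up to logarithmic factors when the number and strength of each arm's strong opponents are known. In that case extra rounds help only in pairs: two rounds are no better than one, and four are no better than three. When these parameters are unknown, the optimal overhead is $\min\{(K\log(1/\delta))^{1/B},\,K^{1/\lceil B/2\rceil}\}$, up to logarithmic factors.

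## 1 Motivation and High-Level Overview

Pairwise preferences are often collected in waves: many comparisons are sent out together, and the next wave is planned once the answers are back. A sample-complexity guarantee is then useful only if few waves suffice to attain it.

In a dueling bandit, a duel between arms $i,j\in[K]$ is won by $i$ with probability $\frac12+\Delta_{i,j}$, where the gap matrix $\Delta$ is skew-symmetric. An arm $i^*$ is a *Condorcet winner* (CW) if $\Delta_{i^*,j}>0$ for all $j\ne i^*$. Let $\mathbb D_{\rm cw}$ be the set of gap matrices with entries in $[-\frac14,\frac14]$ that have a CW. We write $\Delta_{i,(1)}\le\Delta_{i,(2)}\le\cdots$ for the sorted entries of row $i$, $K_{i;<0}$ for its number of negative entries, and $\Delta_i^-$ for its negative part. Throughout,

$$\delta\le\tfrac1{12},\qquad L=\log(1/\delta),\qquad R=\lceil B/2\rceil .$$

**Objective: identification in few rounds.** A *$(B,T)$-procedure* uses at most $B$ rounds and $T$ duels on every run. It fixes all duels of a round before seeing any of their outcomes. It returns an arm $\hat\imath$ or abstains ($\hat\imath=\bot$).

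- It *solves* $\Delta$ if $\mathbb P_\Delta(\hat\imath=i^*)\ge1-\delta$.
- It is *sound* if $\mathbb P_\Delta(\hat\imath\notin\{i^*,\bot\})\le\delta$ for every $\Delta\in\mathbb D_{\rm cw}$.

Fixed-budget algorithms are the procedures that never abstain. High-probability guarantees at fixed confidence are also covered. If a $\delta$-correct algorithm stops on $\Delta$ within $B$ rounds and $T$ duels with probability $1-\delta$, then its truncation is sound and solves $\Delta$ at level $2\delta$.

**State-of-the-art.** Maiti et al. (2024) obtained the budget $H_{\rm cw}=L\sum_{i\neq i^*}\Delta_{i^*,i}^{-2}$, which is large when some arm is nearly tied with the winner. Karnin (2016) instead certifies each loser against its strongest opponent, with a guarantee in expectation. Saad et al. (2026, Theorem 2.1) achieve $H_{\rm cw}\wedge H(\Delta,\delta)$ with probability $1-\delta$, up to logarithmic factors, where

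$$H(\Delta,\delta)=\min_{\boldsymbol s}\Big\{L\sum_{i\ne i^*}\mu_i^{-2}+\|h\|_1+L\|h\|_\infty\Big\},\qquad \mu_i=|\Delta_{i,(s_i)}|,\quad h_i=\frac K{s_i\mu_i^2}. \tag{1}$$

The minimum is over $1\le s_i\le K_{i;<0}$, and $h_i$ is the cost of finding one of the $s_i$ strongest opponents of arm $i\ne i^*$. They also prove local minimax lower bounds of this order.

The last term of (1) involves a maximum, where repeating each search $L$ times would give a sum. Their algorithm obtains it by nesting sequential halving inside $\Theta(\log K)$ elimination phases. Their lower bounds do not depend on the number of rounds.

> **Question.** Can (1) be attained in a few rounds? If not, what replaces it?

**Contributions.** We answer this question for all $B$ and $\delta$, up to logarithmic factors.

*(i) Known parameters.* Given $(s_i,\mu_i)_{i\in[K]}$ with $\mu_i\in(0,\frac14]$, let $\mathbb D(\boldsymbol s,\boldsymbol\mu)$ be the set of $\Delta\in\mathbb D_{\rm cw}$ such that $\Delta_{i,(s_i)}\le-\mu_i$ for all $i\ne i^*$. If every $s_i\le K/2$, the optimal budget of a sound $B$-round procedure that solves this class is

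$$H_B=L\sum_{i}\mu_i^{-2}+\|h\|_1+L\,\|h\|_{\lceil B/2\rceil} \tag{2}$$

(Theorem 2.1 and Corollary 3.2). Here $h_i=K/(s_i\mu_i^2)$ for $i\in[K]$.

*(ii) A lower bound for every matrix.* Theorem 3.1 gives the corresponding lower bound on the permutation class of any matrix without ties. Even with unlimited rounds, it removes a factor $\log K$ from Theorem 3.2 of Saad et al.

*(iii) Unknown parameters.* A procedure given only $(B,T,\delta)$ can solve every $\Delta$ with $T\gtrsim\rho_B\,H(\Delta,\delta)$, where

$$\rho_B=\min\big\{(KL)^{1/B},\ K^{1/\lceil B/2\rceil}\big\}. \tag{3}$$

This factor cannot be improved, even by giving up soundness (Theorems 2.2 and 3.3).

**Emblematic regimes.**

- *One strong opponent per arm.* Take $s_i=1$, $\mu_i=\frac14$ and $L\ge K$. The sequential budget is $KL$. One or two rounds require $K^2L$, three or four require $K^{3/2}L$, and five or six require $K^{4/3}L$. Ordinary best-arm identification with equal gaps loses nothing in a single round at this confidence.
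- *Increasing confidence.* For even $B$, (3) equals $(K\min\{L,K\})^{1/B}$. Passing from constant confidence to $L=K$ therefore has the same effect as halving the number of rounds.
- *Typical runs.* With known parameters, a sound two-round procedure with budget $\tilde O(L\sum_i\mu_i^{-2}+\|h\|_1)$ already succeeds with probability $1-\delta-7/T$ (Remark B.2). The later rounds are needed only for the rare runs that determine the $(1-\delta)$-quantile.

**Technical Innovations.** Huang et al. (2020) proved an $\Omega(Lk^{1/r})$ communication bound for $k$ equality tests in $r$ rounds, by keeping a shrinking set of coordinates unresolved. We borrow this idea. In their problem, a detected inequality is certain. Here noise can also make an opponent look strong when it is not, and exposing such a *decoy* takes a further round. Decoys produce the exponent $1/\lceil B/2\rceil$. With unknown parameters, a hard arm can also imitate an easier one, which produces $(KL)^{1/B}$. The matching algorithm treats an exposed decoy as evidence that the arm deserves more samples.

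**Organization.** Section 2 gives the algorithm, Section 3 the lower bounds, and Section 4 the limitations. Related work and all proofs are in the appendices.

## 2 Upper Bounds: Algorithm and Guarantees

Let $T\ge3$ and $\ell=\lceil\log(4T/\delta)\rceil$. The algorithm follows the explore-then-verify pattern of Karnin (2016), using three non-adaptive operations.

- A **trial** $(i,j,u)$ duels $i$ against $j$ exactly $\lceil8u\log T\rceil$ times. It is a **hit** against $i$ if the empirical gap is at most $-\frac34u^{-1/2}$.
- A **probe** of arm $i$ with size $N\ge0$ runs, for each $u\in\{1,2,4,\dots\}$ with $u\le N$, $\lceil N/u\rceil$ trials $(i,j,u)$ with independent uniform opponents $j\ne i$. Let $J_u$ list, with repetitions, the opponents that scored a hit at scale $u$. The **score** of the probe is $\theta=\max_{u\le N/\ell}|J_u|$, or $0$ if there is no such $u$.
- The **check** of this probe runs, for each $u\le N/\ell$ with $J_u$ nonempty, $16\ell$ trials $(i,j,4u)$ with $j$ drawn independently and uniformly from $J_u$.

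> **Algorithm 1 (Probe-and-Check).** All arms start active. For $b=1,\dots,B$:
>
> 1. For each active arm $i$, schedule a probe of size $N_{i,b}$ and, if $b\ge2$, the check of its previous probe.
> 2. If the total number of duels would exceed $T$, return $\bot$. Otherwise run the round and record the scores $\theta_{i,b}$.
> 3. Deactivate every arm that has suffered at least $\ell$ hits in total. If exactly one arm is active, return it.
>
> After round $B$, return $\bot$.

It remains to choose the sizes. Put

$$w_i=\max\{2\ell\mu_i^{-2},\ 64h_i\log T\},\qquad C_1=1206 .$$

**Rule I (known parameters).** With $p_i=h_i/\|h\|_R$, set for $k=1,\dots,R$

$$N_{i,2k-1}=w_i+64\,\ell\,h_i\,p_i^{R-k},\qquad N_{i,2k}=0 .$$

**Rule II (unknown parameters).** Let $\hat\rho=\min\{(K\ell)^{1/B},K^{1/R}\}$ and $\hat H=T/(9C_1B\hat\rho\log^2T)$. Set $N_{i,0}=\theta_{i,0}=0$, $N_{i,1}=\hat\rho\hat H/K$, and

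$$N_{i,b+1}=\min\Big\{\hat H,\ \hat\rho\,\max\Big(\frac{N_{i,b}}{1\vee\theta_{i,b}},\ N_{i,b-1},\ \frac{\hat H\,\theta_{i,b-1}}{\ell}\Big)\Big\}. \tag{4}$$

Below, $c$ and $C$ denote positive universal constants.

**Theorem 2.1.** *Algorithm 1 with Rule I is sound. If $T\ge CB\log^3(T)\,H_B$, it solves every $\Delta\in\mathbb D(\boldsymbol s,\boldsymbol\mu)$.*

**Theorem 2.2.** *Algorithm 1 with Rule II is sound. It solves every $\Delta\in\mathbb D_{\rm cw}$ such that $T\ge CB\log^4(T)\,\rho_B\,H(\Delta,\delta)$.*

The factor $B$ can be taken logarithmic, because $B=2\lceil\log K\rceil$ already gives $\|h\|_R\le e\|h\|_\infty$ and $\rho_B\le e$.

**Guarantees: intuition.** With probability $1-\delta$, the whole run contains only $O(\ell)$ misleading trials. A losing arm that withstands a probe of size $N$ and its check uses up about $N/h_i$ of them. Few arms can do so, and the algorithm can afford to enlarge their probes.

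In (4), the first term reacts at once to a low score. The third reacts one round later to a high score that the check failed to confirm. Their product does not depend on the score, so no choice of decoy can slow both down.

## 3 Instance Dependent Lower Bounds

Let $\Delta\in\mathbb D_{\rm cw}$ have no ties. As in Saad et al., let $\Pi(\Delta)$ be the set of matrices obtained by permuting the negative entries of each row among their positions and restoring skew-symmetry. All of them have the same signs and the same winner. Put $g_i=K_{i;<0}/\|\Delta_i^-\|_2^2$ for $i\ne i^*$.

**Theorem 3.1.** *If a sound $(B,T)$-procedure solves every matrix in $\Pi(\Delta)$, then*

$$T\ \ge\ \max\Big\{\frac14\log\frac1{4\delta}\sum_{i\ne i^*}\frac1{\Delta_{i,(1)}^{2}},\quad \frac{\|g\|_1}{48},\quad \frac{\|g\|_{\lceil B/2\rceil}}{34}\log\frac1{4\delta}\Big\}.$$

The first term is known (Haddenhorst et al., 2021; Saad et al., Proposition 3.1). Theorem 3.2 of Saad et al. has $\|g\|_1/\log(2K)$ in place of the second term and $L\|g\|_\infty$ in place of the third.

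**Corollary 3.2.** *Suppose $s_i\le K/2$ for all $i$. A sound $(B,T)$-procedure that solves every matrix in $\mathbb D(\boldsymbol s,\boldsymbol\mu)$ has $T\ge cH_B$.*

The next result does not assume soundness, so it also applies to fixed-budget algorithms.

**Theorem 3.3.** *There are universal constants $c,C>0$ such that the following holds for $K\ge128$. If a $(B,T)$-procedure solves every $\Delta\in\mathbb D_{\rm cw}$ with $H(\Delta,\delta)\le CKL\log K$, then*

$$T\ \ge\ c\,\rho_B\,KL .$$

In particular, attaining (1) within a factor $\mathrm{polylog}(K)$ requires $\Omega(\log K/\log\log K)$ rounds.

**Proof sketch of Theorem 3.1.** Group the rounds into $R$ cycles of two rounds. We describe a rare run in which some arms stay hidden. In the first round of a cycle, a hidden arm shows its losses at fresh random positions. In the second round, with probability $p_i=g_i/\|g\|_R$, these losses vanish and the arm stays hidden. Otherwise they were its true losses.

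The learner plans both rounds before it can tell the two cases apart. Each duel on row $i$ therefore contributes only $O(p_i/g_i)=O(1/\|g\|_R)$ to the relative entropy of this run. Since $\sum_ip_i^R=1$, some arm stays hidden to the end with constant probability, and that arm could be the winner.

## 4 Discussion

The terms $\|h\|_1$ and $L\sum_i\mu_i^{-2}$ in (1) are insensitive to the number of rounds when the parameters are known. The term $L\|h\|_\infty$ is the limit of the norms in (2).

Three limitations remain. Our upper bounds lose logarithmic factors. Theorem 3.1 is tight in the minimax sense of Corollary 3.2, and we do not claim that it is tight for rows whose losses span several scales. Finally, our algorithm targets $H(\Delta,\delta)$ only. Theorem 3.3 also constrains any procedure that targets $H_{\rm cw}\wedge H(\Delta,\delta)$, but we do not determine the $B$-round cost of $H_{\rm cw}$ itself.

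## Appendix A. Comparison to related frameworks

**Limited adaptivity.** Agarwal et al. (2017) obtain iterated-logarithm trade-offs for best-arm identification with a known gap. With unknown gaps, Tao et al. (2019) show that an overhead $\alpha$ requires $\Omega(\log K/(\log\log K+\log\alpha))$ rounds. The threshold $\log K/\log\log K$ is thus familiar. What is new here is the exact exponent, its dependence on $\delta$, and a polynomial loss even with known parameters.

Tuynman and Degenne (2025) count the rounds needed to adapt to an unknown complexity scale. That cost is absent here, because $T$ is an input. In the sparse product model of Peng and Yang (2026), rounds matter less as $\delta$ decreases, which is the opposite of (3). Agarwal et al. (2022) study batched dueling bandits under a regret objective.

**Origin of the tools.** The nested hidden sets, and the accounting of noise against a global allowance, follow Huang et al. (2020). Changes of measure that vary from batch to batch appear in Komiyama et al. (2022). Averaging over row permutations, truncating the duels of one row, and comparing one reference law with two alternatives are used by Saad et al. Step 2 of Section C.4 adapts the multi-level prior and the revealing of arms from Tao et al.

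## Appendix B. Proofs of Section 2

We use the notation $\log$ for the natural logarithm. Note that $\log T\le\ell\le5L\log T$ and $h_i\ge\mu_i^{-2}$.

A probe of size $N\le T$ has at most $3\log T$ scales, each using at most $18N\log T$ duels. Its check uses at most $\sum_{u\le N/\ell}16\ell\cdot36u\log T\le1152N\log T$ duels. Hence

$$\text{Step 2 never returns }\bot\text{ if the scheduled sizes sum to at most }T/(C_1\log^2T). \tag{5}$$

### B.1 Soundness and the good event

Call a hit in trial $(i,j,u)$ *true* if $\Delta_{i,j}\le-\frac12u^{-1/2}$, and *false* otherwise. By Hoeffding's inequality, conditionally on the past:

- a trial is a false hit with probability at most $1/T$;
- a trial with $\Delta_{i,j}\le-u^{-1/2}$ is a hit with probability at least $1-1/T\ge\frac12$.

At most $T$ trials are run. The number $F$ of false hits therefore satisfies

$$\mathbb E e^F\le\big(1+(e-1)/T\big)^T\le6. \tag{6}$$

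Every hit against $i^*$ is false, so $i^*$ stays active when $F<\ell$. Since $6e^{-\ell}\le\delta$, the algorithm is sound under either rule.

Now suppose $\Delta_{i,(s_i)}\le-\mu_i$ for all $i\ne i^*$. Let $u_i$ be the power of two in $[\mu_i^{-2},2\mu_i^{-2})$. A probe of an arm $i\neq i^*$ with size $N$ is called:

- *large* if $N\ge w_i$, which implies $u_i\le N/\ell$;
- *unlucky* if it is large and has at most $N/(8h_i)$ true hits at scale $u_i$;
- *withstood* if the next round is run and $i$ is still active after it.

**Lemma B.1.** *With probability at least $1-\delta$, the winner stays active and the following hold.*

*(a) $\sum_{\rm unlucky}N/h_i<64\ell$, and every other large probe has $\theta>N/(8h_i)$.*

*(b) Every probe of an arm $i\ne i^*$ with $N\ge64\ell h_i$ deactivates $i$ in the same round.*

*(c) $\sum_{\rm withstood}\theta\le2\ell$ and $\sum_{\rm large,\ withstood}N/h_i\le80\ell$.*

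*Proof.* Consider a large probe and put $x=N/h_i\ge64\log T$. Given the past, its number of true hits at scale $u_i$ is binomial with mean at least $\frac{N\mu_i^2}2\cdot\frac{s_i}{2K}=x/4$. By Chernoff's bound, it is unlucky with probability at most $e^{-x/32}$. So the conditional expectation of $\exp(x\mathbf 1_{\rm unlucky}/64)$ is at most $1+e^{-x/64}\le1+1/T$. At most $T$ large probes are run. The sum $U$ in (a) thus satisfies $\mathbb Ee^{U/64}\le e$, and $\mathbb P(U\ge64\ell)\le e^{1-\ell}$.

Next consider a checked list in which at least half of the entries are true hits. Each of its $16\ell$ trials is a hit with probability at least $\frac14$. By Chernoff's bound, it yields fewer than $\ell$ hits with probability at most $e^{-\ell}$. At most $T$ lists are checked.

Outside an event of probability $(6+e+T)e^{-\ell}\le\delta$, we therefore have $F<\ell$, $U<64\ell$, and every such list deactivates its arm. This gives (a).

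A probe as in (b) is large, and it cannot be unlucky because $U<64\ell$. It therefore has more than $8\ell$ hits, which proves (b).

In a withstood probe, more than half of each checked list is false. Its score is thus at most twice its number of false hits, and these scores sum to at most $2F\le2\ell$. With (a), the last sum is at most $64\ell+8\cdot2\ell$. ∎

We work on this event in the two proofs below. The bounds on scheduled sizes use only rounds already run, so (5) applies without circularity.

### B.2 Proof of Theorem 2.1

Let $\Gamma=\|h\|_R$. Since $h_i=\Gamma p_i$ and $\sum_ip_i^R=1$, the sizes in round 1 sum to $\sum_iw_i+64\ell\Gamma$. The winner's sizes sum to at most $R(w_{i^*}+64\ell\Gamma)$.

Suppose $i\ne i^*$ is scheduled in round $2k+1$. Then its probe of round $2k-1$ was large and withstood, and

$$N_{i,2k+1}\le N_{i,2k-1}/p_i=\Gamma\,N_{i,2k-1}/h_i .$$

By Lemma B.1(c), these sizes sum to at most $80\ell\Gamma$. The total is $O(B\log(T)H_B)$, so (5) applies when $C$ is large enough.

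Finally, $2R-1\le B$ and $N_{i,2R-1}\ge64\ell h_i$. By Lemma B.1(b), every losing arm is deactivated. ∎

**Remark B.2.** Take two rounds, with $N_{i,1}=w_i$, $N_{i,2}=0$ and $T\ge C_1\log^2(T)\sum_iw_i$. Some probe is unlucky with probability at most $K/T^2\le1/T$. By (6), $F\ge\log T$ has probability at most $6/T$. Otherwise each list $J_{u_i}$ with $i\ne i^*$ has more than $8\log T$ true hits, hence a true majority. The algorithm therefore returns $i^*$ with probability at least $1-\delta-7/T$.

### B.3 Proof of Theorem 2.2

Let $(s_i,\mu_i)_{i\ne i^*}$ attain the minimum in (1). We have $\hat\rho\le5\log(T)\rho_B$. For $C$ large enough, the assumption on $T$ therefore gives

$$\hat H\ge\sum_{i\ne i^*}w_i\qquad\text{and}\qquad\hat H\ge64\ell\|h\|_\infty .$$

**Step 1: budget.** Round 1 contributes $\hat\rho\hat H$, and the winner contributes at most $B\hat H$. For the losing arms, bound the maximum in (4) by the sum of its three terms.

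- The first term is at most $w_i$ unless the probe of round $b$ is unlucky. By Lemma B.1(a), these terms sum to at most $B\hat H+64\ell\|h\|_\infty\le(B+1)\hat H$.
- An arm scheduled in round $b+1\ge3$ has withstood its probe of round $b-1$. The second term is at most $w_i$ unless that probe is large. By Lemma B.1(c), these terms sum to at most $B\hat H+80\ell\|h\|_\infty\le(B+2)\hat H$.
- By Lemma B.1(c), the third terms sum to at most $2\hat H$.

The scheduled sizes thus sum to at most $(3B+6)\hat\rho\hat H\le T/(C_1\log^2T)$, and (5) applies.

**Step 2: progress.** Suppose that $i\ne i^*$ is active after round $B$, and drop the index $i$. Then $\theta_b<\ell$ for all $b$, and $N_b<\hat H$ by Lemma B.1(b). So the cap $\hat H$ in (4) never applies. In particular $N_{b+2}\ge\hat\rho N_b$.

If $\hat\rho=K^{1/R}$, then $N_{2R-1}\ge\hat\rho^R\hat H/K=\hat H$, a contradiction. Otherwise $B\ge2$ and $\hat\rho^B=K\ell$, and there are two cases.

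If $\theta_b=0$ for all $b\le B-2$, then $N_{B-1}\ge\hat\rho^{B-1}\hat H/K$. Hence $N_B\ge\hat\rho N_{B-1}/\ell\ge\hat H$, a contradiction.

Otherwise, let $b\le B-2$ be the first index with $\theta_b\ge1$. Then $N_b\ge\hat\rho^b\hat H/K$, and

$$N_{b+1}N_{b+2}\ \ge\ \frac{\hat\rho N_b}{\theta_b}\cdot\frac{\hat\rho\hat H\theta_b}{\ell}\ \ge\ \frac{\hat\rho^{\,b+2}\hat H^2}{K\ell}.$$

Each further round multiplies the product of two consecutive sizes by at least $\hat\rho$. So $N_{B-1}N_B\ge\hat H^2$, again a contradiction. ∎

## Appendix C. Proofs of Section 3

### C.1 A change of measure that varies with the round

All matrices below are skew-symmetric with entries in $[-\frac14,\frac14]$. Write $D^{[i]}$ for the matrix $D$ with the negative entries of row $i$, and their mirror entries, set to zero.

Replacing the off-diagonal zeros in row $i$ of $D^{[i]}$ by a small $\epsilon>0$ makes $i$ the CW. Probabilities of events are continuous in the matrix, because at most $T$ duels are made. Error guarantees for these perturbed matrices therefore pass to $D^{[i]}$.

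A *script* is a sequence of matrices $M=(M^1,\dots,M^B)$. Let $Q_M$ be the law of a run whose round-$b$ duels are drawn from $M^b$.

**Lemma C.1.** *Fix a $(B,T)$-procedure and $\eta\in(0,\frac14)$. On a finite probability space, let $M$ be a random script, $D,D'$ random matrices, and $G$ an event. Assume:*

*(i) On $G$, some arm $x$ satisfies $\mathbb P_D(\hat\imath\ne x)\le\eta$ and $\mathbb P_{D'}(\hat\imath=x)\le\eta$.*

*(ii) For all $b,i,j$,*
$$\mathbb E\big[\mathbf 1_G\big((M^b_{i,j}-D_{i,j})^2+(M^b_{i,j}-D'_{i,j})^2\big)\,\big|\,M^1,\dots,M^{b-1}\big]\le\varepsilon .$$

*Then $T\ge\frac{3}{16\varepsilon}\,\mathbb P(G)\log\frac1{4\eta}$.*

*Proof.* For any event $E$, we have $\mathrm{KL}(Q\|P)\ge Q(E)\log(1/P(E))-\log2$ (Gerchinovitz et al., 2020, Proposition 4). Apply this to $\{\hat\imath\ne x\}$ and to its complement. On $G$, we get

$$\mathrm{KL}(Q_M\|\mathbb P_D)+\mathrm{KL}(Q_M\|\mathbb P_{D'})\ge\log\tfrac1{4\eta}.$$

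Let $n_b(i,j)$ be the expected number of duels of the pair $\{i,j\}$ in round $b$ under $Q_M$. By the chain rule and $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, the left side is at most

$$\frac{16}3\sum_b\sum_{i<j}n_b(i,j)\big((M^b_{i,j}-D_{i,j})^2+(M^b_{i,j}-D'_{i,j})^2\big).$$

The number $n_b(i,j)$ depends only on $M^1,\dots,M^{b-1}$, and these numbers sum to at most $T$. Multiply by $\mathbf 1_G$, take expectations and use (ii). ∎

### C.2 Proof of Theorem 3.1

For $i\ne i^*$, let $\Sigma_i=\{j:\Delta_{i,j}<0\}$. The pairs $\{i,j\}$ with $j\in\Sigma_i$ partition all pairs. A uniformly random arrangement $V$ of the negative entries of row $i$ on $\Sigma_i$ satisfies $\mathbb EV(j)^2=1/g_i$. For $D\in\Pi(\Delta)$ and $i\ne i^*$, the hypotheses give

$$\mathbb P_D(\hat\imath\ne i^*)\le\delta,\qquad\mathbb P_{D^{[i]}}(\hat\imath=i^*)\le\delta. \tag{7}$$

**Step 1: the script.** By adding an empty round if necessary, assume $B=2R$. Let $p_i=g_i/\|g\|_R$. For each $i\ne i^*$, draw uniform arrangements $V_i^1,\dots,V_i^{R+1}$ and a time $\tau_i\in\{1,\dots,R+1\}$ with $\mathbb P(\tau_i>k)=p_i^k$ for $k\le R$. All these variables are independent.

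Let $D\in\Pi(\Delta)$ have the arrangement $V_i^{\tau_i}$ in row $i$. In rounds $2k-1$ and $2k$, row $i$ of the script displays on $\Sigma_i$:

- $V_i^k$ and then $0$, if $k<\tau_i$;
- $V_i^{\tau_i}$ in both rounds, if $k\ge\tau_i$.

Let $G$ be the event that some $\tau_i$ equals $R+1$. Since $\sum_ip_i^R=1$, we have $\mathbb P(G)\ge1-1/e$. On $G$, let $I$ be the first such arm and put $D'=D^{[I]}$. Off $G$, put $D'=D$. By (7), condition (i) holds with $x=i^*$ and $\eta=\delta$.

**Step 2: the third term.** Fix $i$, $j\in\Sigma_i$ and $k\le R$. In rounds $2k-1$ and $2k$, both squares in (ii) vanish unless $\tau_i>k$. In that case, each is at most $V_i^k(j)^2+V_i^{\tau_i}(j)^2$ in round $2k-1$, and at most $V_i^{\tau_i}(j)^2$ in round $2k$.

These bounds involve only row $i$, which is independent of the other rows. Its displays before round $2k-1$ show whether $\tau_i\ge k$. If so, they reveal only $V_i^1,\dots,V_i^{k-1}$, and round $2k-1$ reveals only $V_i^k$. Before either round, the conditional probability of $\tau_i>k$ is therefore at most $p_i$, and the arrangements in the corresponding bound are still uniform.

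So (ii) holds with $\varepsilon=4p_i/g_i=4/\|g\|_R$. Lemma C.1 gives the third term, since $\frac3{64}(1-1/e)\ge\frac1{34}$.

**Step 3: the first two terms.** Let $Z_i$ count the duels between $i$ and $\Sigma_i$, so that $\sum_iZ_i\le T$. By (7) and the Bretagnolle–Huber inequality,

$$\log\tfrac1{4\delta}\le\mathrm{KL}(\mathbb P_\Delta\|\mathbb P_{\Delta^{[i]}})\le4\Delta_{i,(1)}^2\,\mathbb E_\Delta Z_i .$$

Summing the resulting bounds on $\mathbb E_\Delta Z_i$ gives the first term.

Now let $D$ be uniform on $\Pi(\Delta)$, and put $E=\{\hat\imath=i^*,\ Z_i\le g_i/24\}$. This event is determined by a run that reveals duels one at a time and halts just before $Z_i$ would exceed $g_i/24$. The matrix $D^{[i]}$ is independent of the arrangement of row $i$. For the halted run, this gives

$$\mathbb E\,\mathrm{KL}(\mathbb P_{D^{[i]}}\|\mathbb P_D)\le\frac{16}3\cdot\frac{g_i}{24}\cdot\frac1{g_i}=\frac29 .$$

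By Pinsker's and Jensen's inequalities and (7), $\mathbb E\,\mathbb P_D(E)\le\delta+\frac13$. Hence $\mathbb E\,\mathbb P_D(Z_i>g_i/24)\ge\frac23-2\delta\ge\frac12$. The mean of $Z_i$ is thus at least $g_i/48$, and summing over $i$ gives the second term. ∎

### C.3 Proof of Corollary 3.2

Let arm 1 beat every other arm. Orient the remaining pairs so that each of the other arms loses at least $\lfloor(K-2)/2\rfloor$ of them. Then $K_{i;<0}\ge\lfloor K/2\rfloor\ge\max\{s_i,K/3\}$ for $i\neq1$.

Give $s_i$ of the losses of arm $i$ the gap $-\mu_i$, and give the others the gap $-\epsilon$. For small $\epsilon$ we have $\Pi(\Delta)\subset\mathbb D(\boldsymbol s,\boldsymbol\mu)$, $\Delta_{i,(1)}=-\mu_i$ and $g_i\ge h_i/4$. Theorem 3.1 bounds $T$ below by a constant times (2) with index 1 omitted. Repeat with arm 2 as the winner, and add the two bounds. ∎

### C.4 Proof of Theorem 3.3

A majority vote over a constant number of parallel copies reduces $\delta$ without adding rounds. At the cost of changing $c$ and $C$, we may thus assume $\delta\le10^{-6}$. Then $\log\frac1{640\delta}\ge L/2$. Put

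$$d=\Big\lfloor\frac{K-1}2\Big\rfloor,\quad K_0=\frac K{64},\quad\Lambda=\min\{L,K_0\},\quad S=\Big\lceil\frac{K_0}\Lambda\Big\rceil,\quad\rho=\min\{(K_0\Lambda)^{1/B},K_0^{1/R}\}.$$

Then $d\ge K/3$, $\Lambda\geq 2$, $32\Lambda\le K/S\le64\Lambda$ and $\rho\ge\rho_B/64$. It suffices to prove $T\ge\rho dL/40$. Suppose the contrary.

**Step 1: the instances.** The *slots* of arm $i$ are the opponents $i+1,\dots,i+d$ modulo $K$. Different arms' slots correspond to different pairs. Given nonempty sets of slots $W=(W_i)_{i\in[K]}$, let $D(W)$ have entry $-\frac14$ at $(i,j)$ for $j\in W_i$, entry $\frac14$ at the mirror positions, and zeros elsewhere.

Call $W$ *admissible* if $\sum_i1/|W_i|\le640L\log K$. In that case $D(W)^{[i]}$ is a limit of matrices with winner $i$ and

$$H\le32KL+16K\sum_j1/|W_j|\le CKL\log K .$$

Hence, for admissible $W$ and every $i$,

$$\mathbb P_{D(W)^{[i]}}(\hat\imath\ne i)\le\delta. \tag{8}$$

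Suppose first that $\rho<2$. Let $W_1,W_2$ be uniform singletons, and let every other $W_i$ contain all $d$ slots. Apply Lemma C.1 to $D(W)^{[1]}$, $D(W)^{[2]}$, and the constant script in which both $W_1$ and $W_2$ are erased. Here $\varepsilon=1/(16d)$, so $T\ge3d\log\frac1{4\delta}$, a contradiction. From now on, $\rho\ge2$.

Let $r\ge1$ be the smallest integer with $\rho^r\ge\Lambda$. Since $\rho^R\ge\Lambda$, we have $r\le R$. Put $a=\max\{B-2r,0\}$. The first $a$ rounds will be played truthfully, and the remaining $2r$ or $2r-1$ rounds will follow a script. We have

$$\rho^{r-1}<\Lambda\le\rho^r,\qquad\rho^{a+r}\le K_0 . \tag{9}$$

For $a=0$, the last inequality follows from $r\le R$. For $a\ge1$, it follows from $\rho^{a+2r}=\rho^B\le K_0\Lambda$. It also shows that $\Lambda=L$ whenever $a\ge1$.

Draw the sets $W_i$ independently. The size of $W_i$ is uniform on $\{1,\dots,S\}$, and $W_i$ is uniform given its size. Then $\mathbb E\sum_i1/|W_i|\le K(1+\log S)/S\le64L\log K$. So $W$ is admissible with probability at least $0.9$.

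**Step 2: the truthful rounds.** Put $\sigma=\rho^r/\Lambda$, and $\sigma_b=K_0/(\Lambda\rho^b)$ for $0\le b\le a$. By (9), $1\le\sigma\le\sigma_b\le S$. Let $m_0=0$, and $m_b=\lfloor d/(2\sigma_b)\rfloor\le d/2$ for $b\ge1$.

A uniform set of at most $\sigma_b$ slots avoids a fixed set $X$ of $m_b$ slots with probability at least $\frac12$. Therefore

$$\mathbb P(|W_i|\le x,\ W_i\cap X=\emptyset)\ \ge\ \frac{\lfloor x\rfloor}{2S}\ \ge\ \frac{8x\Lambda}K\qquad(1\le x\le\sigma_b). \tag{10}$$

In particular, $q_b:=\mathbb P(W_i\cap X=\emptyset)\ge1/(8\rho^b)$, and $q_0=1$.

Run the first $a$ rounds on $D(W)$. Start with $A_0=[K]$ and $X_{i,0}=\emptyset$. In round $b$, call $i\in A_{b-1}$ *spoiled* if more than $m_b-m_{b-1}$ of its slots are dueled. Otherwise, extend $X_{i,b-1}$ by a fixed rule to a set $X_{i,b}$ of exactly $m_b$ slots that contains the dueled ones. Let $A_b$ consist of the unspoiled $i\in A_{b-1}$ with $W_i\cap X_{i,b}=\emptyset$.

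Let $\mathcal F_b$ record the procedure's random seed, the outcomes so far, the sets $A_0,\dots,A_b$, and $(W_i)_{i\notin A_b}$. The outcomes depend on $(W_i)_{i\in A_b}$ only through the fact that these sets avoid $X_{i,b}$. By induction, given $\mathcal F_b$, they are independent, and each follows the prior conditioned on avoiding $X_{i,b}$.

**Step 3: two arms remain hidden.** Define $\beta$ by

$$\beta\,\frac{1-m_a/d}S=\frac{8\rho^{r-1}}K .$$

By (9), $\beta\le\frac12$. Give each arm an independent coin of bias $\beta$. Give it also an independent time $\tau_i\in\{2,\dots,r+1\}$ with $\mathbb P(\tau_i>k)=\rho^{1-k}$ for $1\le k\le r$. Call an arm $i\in A_a$:

- *sparse* if $|W_i|\le\sigma$;
- *hard* if $|W_i|=1$ and its coin shows heads;
- a *finalist* if it is hard and $\tau_i=r+1$.

Every hard arm is sparse. Given $\mathcal F_a$, each $i\in A_a$ satisfies, using (10) for the first bound,

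$$\mathbb P(\text{sparse})\ge\frac{8\rho^r}{Kq_a},\qquad\mathbb P(\text{hard})=\frac{8\rho^{r-1}}{Kq_a},\qquad\mathbb P(\text{finalist})=\frac8{Kq_a}. \tag{11}$$

An unspoiled arm thus becomes a finalist by passing successive steps with probabilities $q_1/q_0,\dots,q_a/q_{a-1}$ and $8/(Kq_a)$. At each step, the arms pass independently given the past. Let spoiled arms continue through these steps using auxiliary independent coins. The number of arms that pass every step is then $\mathrm{Bin}(K,8/K)$, which is at least 2 with probability at least $0.99$.

Spoiling an arm in round $b$ takes at least $m_b-m_{b-1}+1\ge d/(4\sigma_b)$ duels. Let $T_b$ be the number of duels in round $b$. If $a\ge1$, the expected number of spoiled arms that pass every step is at most

$$\sum_{b=1}^a\frac{4\sigma_b\,\mathbb ET_b}d\cdot\frac8{Kq_{b-1}}\ \le\ \frac{4T}{\rho d\Lambda}\ =\ \frac{4T}{\rho dL}\ \le\ 0.1 .$$

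If $a=0$, no arm is spoiled. So there are at least two finalists with probability at least $0.89$.

Given the seed and the first $a$ rounds, the rest of the run is a $(B-a,T)$-procedure. Let $\mathrm{err}_i$ be the probability that this procedure does not return $i$ on $D(W)^{[i]}$. A history in which no slot of $W_i$ is dueled has the same probability under $D(W)$ and under $D(W)^{[i]}$. Hence (8) gives $\mathbb E[\mathrm{err}_i\mathbf 1_{i\in A_a}\mid W]\le\delta$ for admissible $W$. The coins and times are independent of $W$ and of the history, so

$$\mathbb E\Big[\mathbf 1_{W\text{ admissible}}\sum_{i\text{ finalist}}\mathrm{err}_i\Big]\ \le\ K\cdot\frac1S\cdot\beta\rho^{1-r}\,\delta\ \le\ 16\delta .$$

Let $G$ be the event that $W$ is admissible, there are at least two finalists, and all finalists have $\mathrm{err}_i\le160\delta$. By Markov's inequality, $\mathbb P(G)\ge1-0.1-0.11-0.1\ge\frac12$.

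On $G$, let $I$ and $I'$ be the first two finalists, and put $D=D(W)^{[I]}$ and $D'=D(W)^{[I']}$. Off $G$, put $D=D'=D(W)$. Condition (i) of Lemma C.1 holds with $x=I$ and $\eta=160\delta$.

**Step 4: the script.** Condition on $\mathcal F_a$. The script has $r$ cycles of two rounds. If $B=2r-1$, its first round is deleted.

Each arm displays a set of slots with gap $-\frac14$, and its other slots have gap zero. Arms that are not hard always display $W_i$. In each cycle $k<\tau_i$, a hard arm displays a decoy and then the empty set. From cycle $\tau_i$ on, it displays $W_i$. The decoys are fresh independent draws:

- in cycle 1, from the law of $W_i$ given that $i$ is sparse and not hard;
- in later cycles, from the uniform law on singletons outside $X_{i,a}$.

In cycle $k$, the script can differ from $D$ or $D'$ at slot $j$ of arm $i$ only if $i$ is hard, $\tau_i>k$, and $j$ belongs to $W_i$ or to the displayed set. We claim that this event has probability at most $4/(\rho d)$ given the earlier displays. The arms are independent, so only the displays of arm $i$ matter. For a hard arm, the laws of $W_i$ and of the decoys are symmetric over the at least $d/2$ slots outside $X_{i,a}$.

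*First round of cycle 1.* This round exists only if $B=a+2r$. By (11), the arm is hard with probability at most $\rho^{a+r-1}/K_0$. The decoy and $W_i$ together contain at most $2\sigma$ slots. The probability is therefore at most

$$\frac{\rho^{a+r-1}}{K_0}\cdot\frac{4\sigma}d=\frac4{\rho d}\cdot\frac{\rho^B}{K_0\Lambda}\le\frac4{\rho d}.$$

*Second round of cycle 1.* The first display shows whether the arm is sparse. For a sparse arm, that display has the same law whether or not the arm is hard. For a hard arm, it is independent of $W_i$. By (11), the arm is hard with conditional probability at most $1/\rho$, which gives the bound $2/(\rho d)$. If the first round is deleted, average this bound over the deleted display.

*Cycles $k\ge2$.* The earlier displays show whether the arm is hard with $\tau_i\ge k$. If so, they reveal nothing more about $W_i$ or $\tau_i$. The first display of the cycle is then a uniform singleton, whether or not $\tau_i>k$. Before each of the two rounds, $\tau_i>k$ thus has conditional probability $1/\rho$, and on that event $W_i$ is still uniform. This gives the bounds $4/(\rho d)$ and $2/(\rho d)$.

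This proves the claim. Each square in (ii) is at most $\frac1{16}$, so (ii) holds with $\varepsilon=1/(2\rho d)$. Apply Lemma C.1 given $\mathcal F_a$, and average:

$$T\ \ge\ \frac38\,\rho d\;\mathbb P(G)\log\frac1{640\delta}\ \ge\ \frac3{32}\,\rho dL .$$

This contradicts $T<\rho dL/40$. ∎
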